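\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf On missing information and the convergence complexity of
  two Gibbs samplers for a Bayesian random effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

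\begin{document}
\maketitle

\begin{abstract}
Convergence complexity analysis asks how the convergence rate of a
Monte Carlo Markov chain changes as the data set grows.  \citet{DH}
answered this question for two Gibbs samplers for a random effects
model with $n$ groups and $r$ replicates per group.  Using Wasserstein
methods, they proved that both rates tend to 0, assuming that
$r^2/n^3 \to \infty$, that certain summaries of the data stay bounded,
and, for one sampler, that the prior shrinks strongly enough.  We give
a short proof of both results.  It bounds the rate of a two-block
Gibbs sampler by the worst-case fraction of missing information, which
here can be read off from gamma and normal variances.  The resulting
bounds are explicit and do not involve the data.  They show that
$r/n \to \infty$ is enough, and that the assumptions on the data can be
dropped.
\end{abstract}

\section{Introduction}
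\label{sec:intro}

A Markov chain Monte Carlo algorithm that works well on a small data
set need not work well on a large one.  The study of how convergence
rates scale with the size of the problem is known as convergence
complexity analysis, and Gibbs samplers for random effects models are
among its standard test cases \citep{YR,QH,DH,JH}.  This paper gives a
simpler proof of the two main results of \citet{DH}.

The model in question is
\begin{equation}
  \label{eq:model}
  y_{ij} = \mu + \beta_i + e_{ij} \,, \qquad i=1,\dots,n \,, \quad
  j=1,\dots,r \,.
\end{equation}
The random effects $\beta_i \sim \mbox{N}(0,1/B)$ and the errors
$e_{ij} \sim \mbox{N}(0,1/U)$ are mutually independent, and $U>0$ is
known.  The prior on $B$ is gamma with shape $a>0$ and rate $b>0$.
Independently, $\mu$ has either a flat prior or the shrinkage prior
$\mbox{N}(\mu_0,1/z)$.  Each prior leads to a two-block Gibbs sampler,
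described in Section~\ref{sec:rep}.  Hold $a$, $b$, $U$ and $\mu_0$
fixed, and let $n \to \infty$ with $r=r(n)$ and $z=z(n)$.  Writing
$\bar y_i$ for the group means and $\bar y$ for their average,
\citet{DH} consider four conditions:
\begin{itemize}
\item[(A1)] $r^2/n^3 \to \infty$.
\item[(A2)] $n^{-1} \sum_{i=1}^n (\bar y_i - \bar y)^2$ stays bounded.
\item[(A3)] $z/(nr) \to \infty$.
\item[(A4)] $|\bar y|$ stays bounded.
\end{itemize}
Their Propositions 6 and 8 state that the geometric convergence rate in
total variation, $\rho_*$, tends to 0 under (A1)--(A2) for the flat
prior, and under (A1)--(A4) for the shrinkage prior.

Their proofs follow the method of \citet{QH}.  Each chain is written as
an iterated random mapping, and the derivative of the mapping is
bounded term by term to get a Wasserstein contraction.  A separate
Lipschitz estimate for each transition density then converts this into
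a total variation bound, by a theorem of \citet{MS}.  \citet{JH} later
combined the same method with a drift condition to handle mixed models
with unknown error variance, assuming that the average group size grows
faster than $n^{2+\delta}$.  We know of no other proof of the two
propositions.

We show that, for every $n \ge 2$ and every data set,
\[
\rho_* \le \frac{n+2a}{4brU} +
\begin{cases}
  \dfrac{1}{n+2a-2} & \text{for the flat prior,} \\[3mm]
  \dfrac{nrU}{nrU+z} & \text{for the shrinkage prior.}
\end{cases}
\]
Both propositions follow, with (A1) weakened to $r/n \to \infty$ and
with (A2) and (A4) removed.  The proof needs no coupling, drift
condition or Wasserstein distance.  Instead, it compares two matrices
formed from the negative log posterior: the conditional covariance of
its gradient in one block (the missing information) and the conditional
mean of its Hessian (the complete information).  The data make the
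second matrix at least $rU$, whereas uncertainty about $B$ adds at most
$(n+2a)/(4b)$ to the first.  The one substantial result that we quote
is the classical variance inequality of \citet{BL}.

The general ideas involved are not new.  The information decomposition
is due to \citet{OW} and \citet{Louis}, and the fraction of missing
information at the mode is the local rate of the EM algorithm
\citep{DLR}.  Its relation to the rate of the Gibbs sampler is
discussed by \citet{Liu}, \citet{SR} and \citet{vDM}.
\citet[Theorem 1.1]{KO} bound the maximal correlation across a Gaussian
channel in terms of a Poincar\'e constant.
\citet[Theorem 2 and Remark 6]{AP} obtain spectral gaps by combining a
Poincar\'e inequality with a bound on the variance of a score, and our
Lemma~\ref{lem:info} is a matrix-weighted variant of that argument.
Our contribution is to show that this lemma handles both samplers, even
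though neither joint posterior is log-concave.

Section~\ref{sec:back} states the general tools, and
Section~\ref{sec:rep} describes the two samplers and their rates.  We
close with a few comments in Section~\ref{sec:disc}.  Complete proofs
appear in the Appendix.

\section{Markov Chain Background}
\label{sec:back}

Let $(X,W)$ have a strictly positive density $\pi(x,w) \propto
e^{-H(x,w)}$ on $\X \times \mathsf{W}$, where $\X$ and $\mathsf{W}$ are
open convex subsets of Euclidean spaces.  We also use $\pi$ for the
marginal and conditional densities, and we write $\Pi$ for the law of
$X$.  The $X$-marginal of the two-block Gibbs sampler has Markov
transition density (Mtd)
\[
k(x' \mid x) = \int_{\mathsf{W}} \pi(x' \mid w) \, \pi(w \mid x) \, \df w \;.
\]
Let $K_x^m$ be its law after $m$ steps from $x$, and put
$d_{\rm TV}(K_x^m,\Pi) = \sup_D \, [K_x^m(D) - \Pi(D)]$, the supremum
being over Borel sets.  The \textit{geometric convergence rate},
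$\rho_*$, is the infimum of those $\rho \in [0,1]$ for which some finite
function $c$ satisfies
\[
d_{\rm TV}(K_x^m,\Pi) \le c(x) \, \rho^m
\qquad \text{for all } x \in \X \text{ and } m \ge 1 \,.
\]

Define $Qf(w) = \E[f(X) \mid W=w]$, viewed as an operator between the
spaces of square integrable, mean zero functions of $X$ and of $W$.  Its
adjoint is $Q^*g(x) = \E[g(W) \mid X=x]$, and the Markov operator of the
chain is $K=Q^*Q$.  Thus
\[
\lambda(X,W) := \norm{Q}^2 = \norm{Q^*}^2 = \norm{K} \le 1 \;.
\]
This number is the squared maximal correlation of $X$ and $W$, and
$1-\lambda(X,W)$ is the spectral gap \citep{LWK}.  By the law of total
variance and the density of bounded functions in $L^2$, we have
$\lambda(X,W) \le \gamma$ if and only if
\begin{equation}
  \label{eq:gap}
  \E \Var \big( g(W) \mid X \big) \ge (1-\gamma) \Var g(W)
  \qquad \text{for all bounded measurable } g \,.
\end{equation}

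Our first lemma passes from $\lambda(X,W)$ to $\rho_*$.  It is a form of
the usual chi-square bound \citep[see, e.g.,][]{DKS}.

\begin{lemma}
  \label{lem:tv}
  If $k(x \mid x) < \infty$ for every $x \in \X$, then $\rho_* \le
  \lambda(X,W)$.
\end{lemma}

To bound $\lambda(X,W)$ we use the following inequality.  For the
version on an open convex set, see \citet[Theorem 2.4 and the comment
following it]{BoL}.

\begin{theorem}[\citet{BL}]
  \label{thm:bl}
  Suppose that $X$ has density proportional to $e^{-\psi}$ on an open
  convex set, where $\psi$ is smooth and $\nabla^2\psi$ is positive
  definite everywhere.  Then, for every bounded smooth function $h$,
\[
\Var h(X) \le \E \big[ \nabla h(X)^T \{\nabla^2 \psi(X)\}^{-1} \nabla h(X) \big] \;.
\]
\end{theorem}

With $\nabla$ acting on $x$, define the \textit{complete} and
\textit{missing information} matrices by
\[
C(x) = \E \big[ \nabla^2 H(x,W) \mid X=x \big] \qquad \text{and} \qquad
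M(x) = \Cov \big( \nabla H(x,W) \mid X=x \big) \;.
\]
Call $H$ \textit{regular} if it is smooth in $x$, these matrices are
finite, and, for bounded measurable $g$, the function $x \mapsto \int
g(w) e^{-H(x,w)} \, \df w$ is smooth and can be differentiated under the
integral sign.  In all of our applications, $e^{-H(x,\cdot)}$ is a
multiple of a gamma density, a normal density, or a product of the two,
with the multiple and the parameters smooth in $x$.  Regularity then
follows from dominated convergence.  We write $M_1 \preceq M_2$ when
$M_2-M_1$ is positive semidefinite.

\begin{lemma}
  \label{lem:info}
  Let $H$ be regular and let $\gamma \in [0,1)$.  If $C(x)$ is positive
  definite and $M(x) \preceq \gamma \, C(x)$ for every $x \in \X$, then
  $\lambda(X,W) \le \gamma$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:A}.  Since $\lambda(X,W) =
\lambda(W,X)$, we are free to differentiate in whichever block is more
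convenient.

\section{Gibbs Samplers for the Random Effects Model}
\label{sec:rep}

Assume from now on that $n \ge 2$.  Let $\bbe =
(\beta_1,\dots,\beta_n)^T$, let $\bv = (\bar y_1,\dots,\bar y_n)^T$, and
let $\one$ be the vector of $n$ ones.  Put
\[
\tau = rU \,, \qquad \alpha = a + \frac{n}{2} \,, \qquad
S(u) = b + \frac{\norm{u}^2}{2} \,,
\]
where $u$ is a vector of any length.  All distributions below are
conditional on the data $\by$.

\subsection{A flat prior}
\label{ssec:flat}

Following \citet{DH}, set $\eta_0 = \sqrt{n} \mu$ and $\bet =
(\eta_0,\bbe)$.  The posterior density on $\R^{n+1} \times (0,\infty)$ is
\begin{equation}
  \label{eq:flat}
  \pi(\bet,B \mid \by) \propto B^{\alpha-1} \exp \Big\{ -\frac{\tau}{2}
  \Big\lVert \bbe + \frac{\eta_0}{\sqrt n} \one - \bv \Big\rVert^2
  - B \, S(\bbe) \Big\} \;.
\end{equation}
The sampler alternates between $B \mid \bet \sim
\mbox{Gamma}(\alpha,S(\bbe))$ and $\bet \mid B$, which is multivariate
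normal.  Its $\bet$-marginal is the chain of Section~\ref{sec:back} with
$X=\bet$ and $W=B$.  The next result, proved in Appendix~\ref{app:B},
contains Proposition 6 of \citet{DH}.

\begin{proposition}
  \label{prop:flat}
  For every data set, the $\bet$-chain satisfies
\[
\rho_* \le \lambda(\bet,B) \le \frac{n+2a}{4brU} + \frac{1}{n+2a-2} \;.
\]
Hence $\rho_* \to 0$ as $n \to \infty$ whenever $r/n \to \infty$, and in
particular under (A1).
\end{proposition}

\begin{remark}
  The bound in Appendix C of \citet{DH} is the square root of a sum of
  non-negative terms, two of which are $n/(2brU)$ and $11/(n+2a-2)$.  So,
  once $n \ge 2a$, our bound is at most the square of theirs.
\end{remark}

\subsection{A shrinkage prior}
\label{ssec:shrink}

When $\mu \sim \mbox{N}(\mu_0,1/z)$, the posterior density becomes
\begin{equation}
  \label{eq:shrink}
  \pi(\bbe,\mu,B \mid \by) \propto B^{\alpha-1} \exp \Big\{ -\frac{\tau}{2}
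  \norm{\bbe + \mu \one - \bv}^2 - B \, S(\bbe) - \frac{z}{2}(\mu-\mu_0)^2 \Big\} \;.
\end{equation}
This time the blocks are $X=\bbe$ and $W=(\mu,B)$.  Given $(\mu,B)$, the
vector $\bbe$ is normal with covariance matrix $(B+\tau)^{-1} I$.  Given
$\bbe$, the variables $B$ and $\mu$ are independent, $B$ is
$\mbox{Gamma}(\alpha,S(\bbe))$, and $\mu$ is normal with variance
$1/(n\tau+z)$.  The next result, proved in Appendix~\ref{app:C},
contains Proposition 8 of \citet{DH}.

\begin{proposition}
  \label{prop:shrink}
  For every data set, the $\bbe$-chain satisfies
\[
\rho_* \le \lambda \big( \bbe,(\mu,B) \big) \le \frac{n+2a}{4brU} + \frac{nrU}{nrU+z} \;.
\]
Hence $\rho_* \to 0$ as $n \to \infty$ whenever $r/n \to \infty$ and (A3)
holds, and in particular under (A1) and (A3).
\end{proposition}

\section{Discussion}
\label{sec:disc}

Conditions (A2) and (A4) are unnecessary for a simple reason.  The data
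enter the gradient of the log posterior only through an additive
constant, which changes neither the Hessian nor the conditional
covariance of the gradient.  Replication, on the other hand, is
essential to our argument, since the bounds are vacuous unless $4brU >
n+2a$.  In particular, we prove nothing about the sampler without
replicates that \citet{YR} analyzed and \citet{DH} studied numerically.

\vspace*{8mm}

\noindent{\LARGE \bf Appendix}
\appendix

\section{Proofs of Lemmas~\ref{lem:tv} and \ref{lem:info}}
\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Write $\lambda = \lambda(X,W)$.  For a Borel set $D$, the function $f =
I_D - \Pi(D)$ has mean zero and norm at most 1, so $g = QK^{m-1}f$ has
norm at most $\lambda^{m-1/2}$.  By Cauchy--Schwarz and the identity
$\pi(w \mid x)/\pi(w) = \pi(x \mid w)/\pi(x)$, we have, for every $x$,
\[
K_x^m(D) - \Pi(D) = \int g(w) \, \pi(w \mid x) \, \df w
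\le \norm{g} \bigg\{ \int \frac{\pi(w \mid x)^2}{\pi(w)} \, \df w \bigg\}^{1/2}
\le \lambda^{m-1/2} \bigg\{ \frac{k(x \mid x)}{\pi(x)} \bigg\}^{1/2} .
\]
Taking the supremum over $D$ gives $\rho_* \le \lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Fix a bounded measurable $g$.  Let $h(x) = \E[g(W) \mid X=x]$ and
$\psi(x) = -\log \int e^{-H(x,w)} \, \df w$.  Differentiating under the
integral sign gives
\[
\nabla h(x) = -\Cov(\nabla H, g \mid X=x) \qquad \text{and} \qquad
\nabla^2 \psi = C - M \succeq (1-\gamma) \, C \;.
\]
At a given $x$, put $u = C^{-1} \nabla h$ and $q = u^T \nabla h = u^T C u$.
By Cauchy--Schwarz,
\[
q^2 = \Cov(u^T \nabla H, g \mid X=x)^2 \le u^T M u \, \Var(g \mid X=x)
\le \gamma \, q \Var(g \mid X=x) \;,
\]
so $\nabla h^T C^{-1} \nabla h = q \le \gamma \Var(g \mid X=x)$.
Theorem~\ref{thm:bl} now yields
\[
(1-\gamma) \Var h(X) \le \E \big[ \nabla h^T C^{-1} \nabla h \big]
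\le \gamma \E \Var(g \mid X) \;.
\]
Adding $(1-\gamma) \E \Var(g \mid X)$ to both ends gives \eqref{eq:gap}.
\end{proof}

\section{Proof of Proposition~\ref{prop:flat}}
\label{app:B}

The only estimate needed here and in Appendix~\ref{app:C} is the
following.  By the arithmetic--geometric mean inequality, $S(u)^2 \ge
2b\norm{u}^2$.  So, if $B \sim \mbox{Gamma}(s,S(u))$ with $s \le \alpha$,
then
\begin{equation}
  \label{eq:amgm}
  \Cov(Bu) = \frac{s \, u u^T}{S(u)^2} \preceq \frac{\alpha}{2b} \, I \;.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
The plan is to split $\bbe$ into its contrasts and its mean, and to
apply Lemma~\ref{lem:info} to each part.

First we check the hypothesis of Lemma~\ref{lem:tv}.  The normal density
$\pi(\bet \mid B,\by)$ has a precision matrix that is affine in $B$, so
it is at most a constant times $(1+B)^{(n+1)/2}$.  Gamma distributions
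have moments of all orders, so $k(\bet \mid \bet) < \infty$ and $\rho_*
\le \lambda(\bet,B)$.  It remains to show that $\lambda(\bet,B) \le
\gamma_1 + \gamma_2$, where
\[
\gamma_1 = \frac{\alpha}{2b\tau} \qquad \text{and} \qquad
\gamma_2 = \frac{1}{2(\alpha-1)} \;.
\]
We may assume that $\gamma_1 + \gamma_2 < 1$.

Choose an orthonormal basis of $\R^n$ whose last vector is
$\one/\sqrt n$.  In this basis, write $\bbe$ as $(\bxi,t)$ and $\bv$ as
$(\bd,\sqrt n \, \bar y)$, where $\bxi,\bd \in \R^{n-1}$.  The squared
norm in \eqref{eq:flat} equals $\norm{\bxi-\bd}^2 + (t+\eta_0-\sqrt n \,
\bar y)^2$, so integrating out $\eta_0$ leaves
\begin{equation}
  \label{eq:rot}
  \pi(\bxi,t,B \mid \by) \propto B^{\alpha-1} \exp \Big\{ -\frac{\tau}{2}
  \norm{\bxi-\bd}^2 - B \, S(\bxi) - \frac{Bt^2}{2} \Big\} \;.
\end{equation}

Take $(X,W) = (\bxi,B)$.  Integrating $t$ out of \eqref{eq:rot} replaces
$e^{-Bt^2/2}$ by a multiple of $B^{-1/2}$.  Hence $B \mid \bxi \sim
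\mbox{Gamma}(\alpha-\frac12,S(\bxi))$ and $\nabla H = \tau(\bxi-\bd) +
B\bxi$.  Thus $C \succeq \tau I$, while $M \preceq \frac{\alpha}{2b} I$ by
\eqref{eq:amgm}.  Lemma~\ref{lem:info} gives $\lambda(\bxi,B) \le
\gamma_1$.

Next fix $\bxi$, and take $(X,W) = (B,t)$ under the conditional law given
$\bxi$.  Now
\[
H = -(\alpha-1) \log B + B \, S(\bxi) + \frac{Bt^2}{2} \;,
\]
and $t \mid B,\bxi \sim \mbox{N}(0,1/B)$.  Differentiating in $B$, we find
\[
C = \frac{\alpha-1}{B^2} \qquad \text{and} \qquad
M = \Var \Big( \frac{t^2}{2} \Bigm| B,\bxi \Big) = \frac{1}{2B^2} = \gamma_2 \, C \;.
\]
So, for every $\bxi$, this conditional law has $\lambda(t,B) =
\lambda(B,t) \le \gamma_2$.

Finally, the law of $B$ given $\bet$ depends only on $(\bxi,t)$.  Two
applications of \eqref{eq:gap} therefore show that, for bounded
measurable $g$,
\begin{align*}
\E \Var \big( g(B) \mid \bet \big) = \E \Var \big( g(B) \mid \bxi,t \big)
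& \ge (1-\gamma_2) \E \Var \big( g(B) \mid \bxi \big) \\
& \ge (1-\gamma_2)(1-\gamma_1) \Var g(B) \;.
\end{align*}
Hence $\lambda(\bet,B) \le 1 - (1-\gamma_1)(1-\gamma_2) \le \gamma_1 +
\gamma_2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:shrink}}
\label{app:C}

\begin{proof}
Since $\pi(\bbe \mid \mu,B,\by) \le (B+\tau)^{n/2}$, we again have
$k(\bbe \mid \bbe) < \infty$, and Lemma~\ref{lem:tv} gives the first
inequality.  By \eqref{eq:shrink},
\[
\nabla H = \tau(\bbe + \mu\one - \bv) + B\bbe \qquad \text{and} \qquad
\nabla^2 H = (\tau+B) \, I \;.
\]
Thus $C \succeq \tau I$.  Because $B$ and $\mu$ are independent given
$\bbe$, \eqref{eq:amgm} gives
\[
M = \Cov(B\bbe \mid \bbe) + \frac{\tau^2 \, \one\one^T}{n\tau+z}
\preceq \Big( \frac{\alpha}{2b\tau} + \frac{n\tau}{n\tau+z} \Big) \, \tau I \;.
\]
The quantity in parentheses is the claimed bound.  If it is less than 1,
Lemma~\ref{lem:info} completes the proof, and otherwise the bound is
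trivial.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrieu and Power(2026)]{AP}
Andrieu, C. and Power, S. (2026). A direct approach to transferring
Poincar\'e inequalities from diffusions to Markov chains.
arXiv:2612.42881.

\bibitem[Bobkov and Ledoux(2009)]{BoL}
Bobkov, S. G. and Ledoux, M. (2009). Weighted Poincar\'e-type
inequalities for Cauchy and other convex measures. \textit{Ann. Probab.}
\textbf{37} 403--427.

\bibitem[Brascamp and Lieb(1976)]{BL}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the
diffusion equation. \textit{J. Funct. Anal.} \textbf{22} 366--389.

\bibitem[Davis and Hobert(2020)]{DH}
Davis, B. and Hobert, J. P. (2020). On the convergence complexity of
Gibbs samplers for a family of simple Bayesian random effects models.
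arXiv:2004.14330.

\bibitem[Dempster et~al.(1977)]{DLR}
Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum
likelihood from incomplete data via the EM algorithm.
\textit{J. R. Stat. Soc. Ser. B} \textbf{39} 1--38.

\bibitem[Diaconis et~al.(2008)]{DKS}
Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling,
exponential families and orthogonal polynomials. \textit{Statist. Sci.}
\textbf{23} 151--178.

\bibitem[Jin and Hobert(2021)]{JH}
Jin, Z. and Hobert, J. P. (2021). Dimension free convergence rates for
Gibbs samplers for Bayesian linear mixed models. arXiv:2103.06324.

\bibitem[Klartag and Ordentlich(2024)]{KO}
Klartag, B. and Ordentlich, O. (2024). The strong data processing
inequality under the heat flow. arXiv:2406.03427.

\bibitem[Liu(1994)]{Liu}
Liu, J. S. (1994). Fraction of missing information and convergence rate
of data augmentation. In \textit{Computing Science and Statistics:
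Proceedings of the 26th Symposium on the Interface}.

\bibitem[Liu et~al.(1994)]{LWK}
Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the
Gibbs sampler with applications to the comparisons of estimators and
augmentation schemes. \textit{Biometrika} \textbf{81} 27--40.

\bibitem[Louis(1982)]{Louis}
Louis, T. A. (1982). Finding the observed information matrix when using
the EM algorithm. \textit{J. R. Stat. Soc. Ser. B} \textbf{44} 226--233.

\bibitem[Madras and Sezer(2010)]{MS}
Madras, N. and Sezer, D. (2010). Quantitative bounds for Markov chain
convergence: Wasserstein and total variation distances.
\textit{Bernoulli} \textbf{16} 882--908.

\bibitem[Orchard and Woodbury(1972)]{OW}
Orchard, T. and Woodbury, M. A. (1972). A missing information principle:
theory and applications. In \textit{Proc. Sixth Berkeley Symp. Math.
Statist. Probab.} \textbf{1} 697--715.

\bibitem[Qin and Hobert(2019)]{QH}
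Qin, Q. and Hobert, J. P. (2019). Wasserstein-based methods for
convergence complexity analysis of MCMC with applications.
arXiv:1810.08826.

\bibitem[Sahu and Roberts(1999)]{SR}
Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM
algorithm and the Gibbs sampler. \textit{Stat. Comput.} \textbf{9}
55--64.

\bibitem[van Dyk and Meng(2010)]{vDM}
van Dyk, D. A. and Meng, X.-L. (2010). Cross-fertilizing strategies for
better EM mountain climbing and DA field exploration: a graphical guide
book. \textit{Statist. Sci.} \textbf{25} 429--449.

\bibitem[Yang and Rosenthal(2019)]{YR}
Yang, J. and Rosenthal, J. S. (2019). Complexity results for MCMC
derived from quantitative bounds. arXiv:1708.00829.

\end{thebibliography}

\end{document}
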